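# A short proof of the finite-time convergence theorem for stochastic continuation

Claude

*Autonomous unpublished manuscript*

**Abstract** Stochastic continuation (SC) is a form of simulated annealing in which the energy and the proposal mechanism vary with the temperature. Consider a finite energy landscape of difficulty $D>0$, and assume that the limit proposal matrix is irreducible with symmetric support and that all other moves become superexponentially rare. Robini and Reissman showed that suitable piecewise-constant exponential cooling then gives SC a convergence speed exponent arbitrarily close to $1/D$. Their proof is a reduction to the large deviation theory of generalized simulated annealing. We prove their theorem directly, using only basic facts about finite Markov chains. The main step is a bound on the time needed to reach a ground state from equilibrium, which comes from one summation over a level set. We also determine exactly which of the cooling sequences described in the theorem achieve the stated exponent.

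**Keywords** Simulated annealing · Stochastic continuation · Markov chains · Hitting times · Cooling schedules

## 1 Introduction

### 1.1 Background

Simulated annealing (SA) searches for a minimum of a function on a finite set by running a Metropolis chain at decreasing temperatures. Two constants of the energy landscape govern its behavior. The critical depth $H_c$ determines which infinite cooling sequences lead to a global minimum [8]. The difficulty $D$ determines what can be done in $N$ steps: Catoni [2] showed that the smallest achievable probability of failure is $N^{-1/D+o(1)}$. Trouvé [16] extended the latter result to generalized SA (GSA), whose transitions are only required to obey a large deviation principle. Cot and Catoni [5] showed that a fixed number of constant-temperature stages suffices to approach the optimal exponent.

Stochastic continuation (SC) lets the energy and the proposal matrix depend on the temperature. Refining [13], Robini and Reissman [14, Theorem 2] proved that SC also approaches the exponent $1/D$, however slowly the energy tends to its limit. They check that SC is a GSA process, identify its virtual energy by reversing paths in spanning trees, and apply a convergence theorem from Catoni's lecture notes [3]. This is the shortest complete proof that we know of. Most of its work lies in the quoted theorem, which rests on the graph formulas of Freidlin and Wentzell [7], the decomposition of the state space into cycles, and estimates of exit times and exit points.

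Functional inequalities give another approach to annealing. Holley and Stroock [10] bounded the spectral gap using paths of least elevation. Weak Poincaré inequalities [15] have been applied to annealing diffusions [17] and to sampling [9, 11]. We are not aware of a derivation of the theorem of [14] along these lines.

### 1.2 Contributions of the paper

We give a self-contained proof of [14, Theorem 2] under its original assumptions. In particular, the chains need not be reversible, there may be several ground states, and no rate of convergence is imposed on the energy. The proof uses no spanning trees, cycles, exit distributions or spectral theory.

The argument centers on one estimate at fixed inverse temperature $\beta$: started from equilibrium, the chain avoids the ground states for $n$ steps with probability at most $e^{o(\beta)}n^{-1/D}$, uniformly in $n$. If $\beta$ is multiplied by $r>1$ from one stage to the next, the inequality $p\le p^{1/r}$ for $p\in[0,1]$ turns this estimate into the exponent $1/(rD)$.

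We also obtain a lower bound on the probability of failure. It shows that the limit written in [14, Theorem 2] exists for explicit cooling sequences, and it gives the exact admissible range of the constant that scales the temperatures.

Several ingredients are borrowed. Comparing the orders of the flows across a cut, as in Proposition 1, is the method of Connors and Kumar [4]. Proposition 2 adapts the summation of currents over a level set, which is familiar for electrical networks and Green functions [1, 6]. Proposition 3 uses paths of least elevation as in [10] and ends with the iteration of Nash [12]. The cooling sequences and the idea of proceeding stage by stage come from [3, 5]. Our contribution is to combine these tools so that one hitting-time estimate replaces the cycle theory. The proof of the theorem assumes no result from these papers.

### 1.3 Outline

Section 2 gives the definitions and assumptions. Section 3 studies the chain first at constant temperature and then under cooling, which leads to the theorem. Section 4 concludes.

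## 2 Stochastic continuation

### 2.1 Fundamentals

Let $U$ be a non-constant real function on a finite set $\Omega$. Only energy differences matter, so we assume that $\min U=0$. The set of ground states is $\Omega_0=\{x\mid U(x)=0\}$.

An SC process with target energy landscape $(\Omega,U,q)$ is a family $(Q_\beta)_{\beta\ge0}$ of Markov matrices on $\Omega$ such that

$$
Q_\beta(x,y)=q_\beta(x,y)\exp\big(-\beta(U_\beta(y)-U_\beta(x))^+\big)\qquad(y\ne x). \tag{1}
$$

Here the $q_\beta$ are Markov matrices, and $U_\beta\to U$ and $q_\beta\to q$ pointwise as $\beta\to+\infty$. We call the elements of $\Delta=\{(x,y)\mid x\neq y,\ q(x,y)>0\}$ *moves*. The assumptions of [14], which are in force throughout, are the following.

**(A1)** The digraph $(\Omega,\Delta)$ is strongly connected.

**(A2)** If $q(x,y)=0$, then $-\beta^{-1}\ln q_\beta(x,y)$ tends to $+\infty$ when $y\ne x$, and to $0$ when $y=x$.

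**(A3)** $(x,y)\in\Delta$ if and only if $(y,x)\in\Delta$.

With the convention $\ln0=-\infty$, (1) and (A2) give, for $x\ne y$,

$$
\lim_{\beta\to+\infty}\frac{\ln Q_\beta(x,y)}{\beta}=
\begin{cases}-(U(y)-U(x))^+&\text{if }(x,y)\in\Delta,\\ -\infty&\text{otherwise.}\end{cases} \tag{2}
$$

By (A1), $Q_\beta$ is irreducible for large $\beta$, and we consider only such values. We denote its invariant probability measure by $\nu_\beta$, and we call

$$
F_\beta(x,y)=\nu_\beta(x)Q_\beta(x,y)
$$

the *flow* from $x$ to $y$.

For non-negative quantities, we write $a\lesssim b$ if $a\le e^{o(\beta)}b$ for large $\beta$, where the term $o(\beta)$ and the meaning of "large" do not depend on the states or time indices involved. This relation absorbs constants such as $|\Omega|$. It is preserved by sums, products and fixed positive powers.

### 2.2 Landscape constants and cooling sequences

The depth $H(x)$ of a state $x\notin\Omega_0$ is the least $h$ such that some path in $(\Omega,\Delta)$ leads from $x$ to $\Omega_0$ with all its states, endpoints included, of energy at most $U(x)+h$. We set

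$$
H_c=\max_{x\notin\Omega_0}H(x),\qquad D=\max_{x\notin\Omega_0}\frac{H(x)}{U(x)},\qquad \eta=\min_{x\notin\Omega_0}U(x),\qquad D_M=\frac{H_c}{\eta}. \tag{3}
$$

The theorem involves $1/D$ and $D_M/D$, so it presupposes $D>0$, which we assume. Note that $D\le D_M$.

Given $A,B>0$ and positive integers $\sigma,K$, consider the cooling sequence

$$
\beta_n^{\sigma,K}=\frac{\ln K}{A}\exp\Big(\frac B\sigma\Big\lfloor\frac{n-1}{K}\Big\rfloor\Big),\qquad 1\le n\le\sigma K. \tag{4}
$$

It consists of $\sigma$ stages of length $K$, and stage $k$ has inverse temperature

$$
b_k=r^{k-1}\,\frac{\ln K}{A},\qquad\text{where } r=e^{B/\sigma}>1. \tag{5}
$$

The associated SC algorithm is the Markov chain $(X_n)_{0\le n\le\sigma K}$ whose $n$th transition matrix is $Q_{\beta_n^{\sigma,K}}$. Its convergence measure is

$$
\mathcal M(\sigma,K)=\max_{x\in\Omega}\mathbb P(X_{\sigma K}\notin\Omega_0\mid X_0=x).
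$$

## 3 Finite-time convergence

### 3.1 Constant temperature

Although $Q_\beta$ need not be reversible, its invariant measure agrees with the Gibbs distribution on the exponential scale.

**Proposition 1** *For every $x\in\Omega$, we have $\nu_\beta(x)=e^{-\beta U(x)+o(\beta)}$.*

*Proof* Let $W:\Omega\to[-\infty,+\infty)$ be a limit of $U+\beta^{-1}\ln\nu_\beta$ along a sequence $\beta\to+\infty$. By compactness of $[-\infty,\max U]^\Omega$, it suffices to show that $W=0$. Since $1/|\Omega|\le\max\nu_\beta\le1$, we have $\max(W-U)=0$. In particular, $w=\max W$ is finite.

By (2), along the chosen sequence and for $x\neq y$,

$$
\frac{\ln F_\beta(x,y)}{\beta}\longrightarrow
\begin{cases}W(x)-\max\{U(x),U(y)\}&\text{if }(x,y)\in\Delta,\\-\infty&\text{otherwise.}\end{cases}
$$

Suppose that $S=\{W=w\}$ is not all of $\Omega$. Let $\ell$ be the minimum of $\max\{U(x),U(y)\}$ over the moves leaving $S$, which exist by (A1). By (A3), the minimum over the moves entering $S$ is also $\ell$. Hence the total flow out of $S$ has exponential rate $w-\ell$, while the total flow into $S$ has rate at most $\max_{\Omega\setminus S}W-\ell<w-\ell$. This is impossible, because the two flows are equal by invariance.

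So $W$ is constant, and $\max(W-U)=0$ gives $W=0$. □

Let $\tau\ge0$ be the first time at which the homogeneous chain with matrix $Q_\beta$ is in $\Omega_0$. Leaving the dependence on $\beta$ implicit, we set

$$
f_n(x)=\mathbb P_x(\tau>n)\qquad\text{and}\qquad m_n=\sum_{x\in\Omega}\nu_\beta(x)f_n(x),
$$

where $\mathbb P_x$ refers to the chain started at $x$. We have $0\le f_{n+1}\le f_n\le1$ everywhere, $f_n=0$ on $\Omega_0$, and $f_{n+1}=Q_\beta f_n$ outside $\Omega_0$. The next proposition bounds the drop of $f_n$ along any transition in terms of the decrease of $m_n$.

**Proposition 2** *For all $u,v\in\Omega$ and $n\ge0$,*

$$
F_\beta(u,v)\big(f_n(u)-f_n(v)\big)\le m_n-m_{n+1}. \tag{6}
$$

*Proof* The right-hand side is non-negative, so we may assume that $f_n(u)>f_n(v)$. Put $g=f_n-f_n(u)$ and $S=\{g\ge0\}$. Then $u\in S$ and $v\notin S$. Moreover, $S$ is disjoint from $\Omega_0$ because $f_n(u)>0$, so $f_n-f_{n+1}=g-Q_\beta g$ on $S$. Therefore

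$$
\begin{aligned}
m_n-m_{n+1}&\ge\sum_{y\in S}\nu_\beta(y)g(y)-\sum_{x\in S,\;y\in\Omega}F_\beta(x,y)g(y)\\
&=\sum_{x\notin S,\;y\in S}F_\beta(x,y)\,g(y)+\sum_{x\in S,\;y\notin S}F_\beta(x,y)\,(-g(y)).
\end{aligned}
$$

For the equality, we substituted $\nu_\beta(y)=\sum_xF_\beta(x,y)$ and cancelled the terms with $x,y\in S$. Every term in the last line is non-negative, and the one indexed by $(u,v)$ is the left-hand side of (6). □

Summing (6) along a path gives two bounds on $m_n$, one governed by the critical depth and the other by the difficulty.

**Proposition 3** *There are numbers $c_\beta=e^{o(\beta)}$ such that, for all large $\beta$ and all $n\ge1$,*

$$
m_n\le\exp\big(-c_\beta\,n\,e^{-\beta H_c}\big) \tag{7}
$$

*and*

$$
m_n\le(c_\beta Dn)^{-1/D}. \tag{8}
$$

*Proof* Given $n\geq0$, choose $x\notin\Omega_0$ that maximizes $\nu_\beta(x)f_n(x)$. Then

$$
\nu_\beta(x)\ge\nu_\beta(x)f_n(x)\ge m_n/|\Omega|. \tag{9}
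$$

Take a path of distinct states from $x$ to $\Omega_0$ on which $U\le U(x)+H(x)$. By (2) and Proposition 1, each of its moves $(u,v)$ satisfies

$$
F_\beta(u,v)\gtrsim e^{-\beta\max\{U(u),U(v)\}}\gtrsim\nu_\beta(x)\,e^{-\beta H(x)}.
$$

The drops $f_n(u)-f_n(v)$ along the path add up to $f_n(x)$, so one of them is at least $f_n(x)/|\Omega|$. Applying (6) to that move, and then (9), we get

$$
m_n-m_{n+1}\gtrsim m_n\,e^{-\beta H(x)}.
$$

Now $e^{-\beta H(x)}\ge e^{-\beta H_c}$. By the definition of $D$, Proposition 1 and (9), we also have

$$
e^{-\beta H(x)}\ge e^{-\beta DU(x)}\gtrsim\nu_\beta(x)^D\gtrsim m_n^D .
$$

The factors hidden in these inequalities come from finitely many states and moves, so they can be chosen independently of $n$. Thus there is $c_\beta=e^{o(\beta)}$ such that, using $1-t\le e^{-t}$,

$$
m_{n+1}\le m_n\exp\big(-c_\beta\max\{e^{-\beta H_c},\,m_n^D\}\big)\qquad\text{for all }n\ge0 .
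$$

Since $m_0\le1$, this gives (7). As long as $m_{n+1}>0$, it also gives

$$
m_{n+1}^{-D}\ge m_n^{-D}\exp(c_\beta Dm_n^D)\ge m_n^{-D}+c_\beta D .
$$

Summing over $n$ proves (8), which is trivial when $m_n=0$. □

### 3.2 Piecewise-constant cooling

We now fix $A$, $B$ and $\sigma$ and let $K\to+\infty$. Each $b_k$ is a fixed positive multiple of $\ln K$, so $\lesssim$ now means inequality up to a factor $K^{o(1)}$.

**Proposition 4** *Let $A>H_c$, $B>0$ and $\sigma\ge1$, and put $\gamma=\eta\,r^{\sigma-1}/A$. Then*

$$
K^{-\gamma}\lesssim\mathcal M(\sigma,K)\lesssim K^{-\gamma}+K^{-1/(rD)}. \tag{10}
$$

*Proof* Let $\mu_k$ be the law of $X_{kK}$. We show by induction on $k\in\{1,\dots,\sigma\}$ that, uniformly in the initial law $\mu_0$,

$$
\mu_k(y)\lesssim e^{-b_kU(y)}+K^{-1/(rD)}\qquad(y\in\Omega). \tag{11}
$$

For $z\in\Omega_0$ and $j\ge0$, invariance and Proposition 1 give

$$
Q_\beta^j(z,y)\le\nu_\beta(y)/\nu_\beta(z)\lesssim e^{-\beta U(y)}.
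$$

Let $p_k(x)$ be the value of $f_K(x)$ at $\beta=b_k$. During stage $k$, the chain either visits $\Omega_0$ or does not. Applying the Markov property at the first visit, we obtain

$$
\mu_k(y)\lesssim e^{-b_kU(y)}+\sum_x\mu_{k-1}(x)\,p_k(x). \tag{12}
$$

It remains to bound the last sum. For $k=1$, Proposition 1 and (7) give

$$
p_1(x)\lesssim K^{U(x)/A}\exp\big(-K^{1-H_c/A+o(1)}\big),
$$

which decays faster than any power of $K$ because $A>H_c$. For $k\ge2$, we use $b_{k-1}=b_k/r$ and $p_k\le p_k^{1/r}$, followed by Proposition 1 and (8):

$$
e^{-b_{k-1}U(x)}p_k(x)\le\big(e^{-b_kU(x)}p_k(x)\big)^{1/r}\lesssim\big(\nu_{b_k}(x)p_k(x)\big)^{1/r}\lesssim K^{-1/(rD)}.
$$

Together with the induction hypothesis and $p_k\le1$, this shows that the sum in (12) is $\lesssim K^{-1/(rD)}$. Hence (11) holds. Since $e^{-b_\sigma\eta}=K^{-\gamma}$, summing (11) over $y\notin\Omega_0$ with $k=\sigma$ gives the upper bound in (10).

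For the lower bound, take $\mu_0=\nu_{b_1}$, so that $\mu_1=\nu_{b_1}$. Proposition 1 and $U\geq 0$ give $\nu_{b_{k-1}}\gtrsim\nu_{b_k}$ pointwise. Thus $\mu_{k-1}\gtrsim\nu_{b_{k-1}}$ implies

$$
\mu_k=\mu_{k-1}Q_{b_k}^K\gtrsim\nu_{b_k}Q_{b_k}^K=\nu_{b_k}.
$$

By induction, $\mathcal M(\sigma,K)\ge\mu_\sigma(\Omega\setminus\Omega_0)\gtrsim e^{-b_\sigma\eta}=K^{-\gamma}$. □

It only remains to choose the constants. Part (i) of the following theorem is [14, Theorem 2], with an explicit choice of $A$. Part (ii) settles all other choices of $A>H_c$.

**Theorem 1** *Consider an SC process that satisfies (A1)–(A3) and whose finite target energy landscape has difficulty $D>0$. Let $\varepsilon>0$, let $\sigma$ be an integer with*

$$
\sigma>\frac{\ln(D_M/D)}{\ln(1+\varepsilon)},
$$

*and let $B$ be any number in the non-empty interval $\ln(D_M/D)<B<\sigma\ln(1+\varepsilon)$. Put*

$$
A_0=D\eta\,e^{B}\qquad\text{and}\qquad A_1=(1+\varepsilon)\,e^{-B/\sigma}A_0 .
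$$

*Then $H_c<A_0<A_1$, and the SC algorithms with cooling sequences (4) have the following properties.*

*(i) For every $A\in[A_0,A_1]$, the limit below exists and satisfies*

$$
\lim_{K\to+\infty}-\frac{\ln\mathcal M(\sigma,K)}{\ln(\sigma K)}\ \ge\ \frac1{(1+\varepsilon)D}. \tag{13}
$$

*(ii) For $A>H_c$, inequality (13) holds with $\liminf$ in place of $\lim$ if and only if $A\le A_1$.*

*Proof* The lower bound on $B$ gives $A_0>\eta D_M=H_c$. The upper bound gives $r<1+\varepsilon$, and hence $A_0<A_1$. Since $r^\sigma=e^B$,

$$
\gamma=\frac{A_0}{A}\cdot\frac1{rD}=\frac{A_1}{A}\cdot\frac1{(1+\varepsilon)D}. \tag{14}
$$

By (10), every limit point of $-\ln\mathcal M(\sigma,K)/\ln(\sigma K)$ lies between $\min\{\gamma,1/(rD)\}$ and $\gamma$. As $1/(rD)>1/((1+\varepsilon)D)$, the second expression in (14) proves (ii). If $A\ge A_0$, the first expression gives $\gamma\le1/(rD)$, so the limit exists and equals $\gamma$. This proves (i). □

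*Remark 1* Theorem 2 of [14] asserts that suitable cooling sequences exist, and the only condition on $A$ in its description of them is $A>H_c$. Part (ii) shows that this description should not be read as a sufficient condition. When $A>A_1$, the last stage is too hot and (13) fails.

*Remark 2* Estimate (11) also controls the probability of ending above an energy threshold, as considered in [14, Eq. (42)]. Let $0<\delta<\xi$ and $B=\ln(\xi/\delta)$. For $A>H_c$, summing (11) over $\{U\geq\delta\}$ gives

$$
\max_x\mathbb P\big(U(X_{\sigma K})\ge\delta\mid X_0=x\big)\lesssim K^{-\xi/(rA)}+K^{-1/(rD)}.
$$

Both exponents are at least $1/((1+\varepsilon)D)$ if $\sigma\ge\ln(\xi/\delta)/\ln(1+\varepsilon)$ and $H_c<A\le D\xi$. Such an $A$ exists exactly when $\xi>H_c/D$.

*Remark 3* The case $y=x$ of (A2) was never used, because the argument needs neither holding probabilities nor aperiodicity. Theorem 1 therefore holds for any family of Markov matrices that satisfies (2), provided $(\Omega,\Delta)$ is symmetric and strongly connected and $D>0$.

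## 4 Conclusion

The finite-time convergence theorem for SC follows from a scalar recursion for the probability that the stationary chain has not yet met a ground state. Each landscape constant has one role in the proof. The critical depth ensures that the first stage reaches a ground state. The difficulty bounds the probability that a later stage fails to do so. The energy gap $\eta$ fixes the equilibrium error at the final temperature. Balancing the last two errors gives the choice $A=D\eta e^B$, for which, under the assumptions of Theorem 1, the convergence speed exponent is exactly $e^{-B/\sigma}/D$.
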